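\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Selecting Diverse Kernels for Aggregated Testing:\\ A Sharp Approximation Threshold and a Statistical Query Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated kernel tests benefit from kernels that are individually powerful and mutually diverse. We study how well a pool of $s$ kernels can be chosen from $c$ bounded candidates. A pool is valued by the largest squared signal-to-noise ratio of a combination of its MMD or HSIC statistics. For non-negative weights, given the means and the null covariance, a polynomial-time algorithm attains half of the optimal value, and any larger constant is NP-hard. For signed weights, which covariance-whitened (Mahalanobis) aggregation uses, even an exponentially small fraction is NP-hard.

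Our main result is that signed weights remain costly for a test that only has to detect and need not select. At fixed error levels, exhaustive search succeeds once some combination of $s$ kernels has signal-to-noise ratio of order $s\log c$ and meets a variance condition. We construct dictionaries of Gaussian kernels, with $\log c=s^{o(1)}$, on which every test that makes polynomially many approximate queries to low-order statistics fails at ratio $s^{1.44}$. The construction rests on the polarization formula for the permanent. In the same query model, and in the standard statistical query model, it also shows that $s$-sparse linear regression with a possibly singular Gaussian design can require $s^{2.88}$ samples when the covariance is unknown, and $s^{1.44}$ when it is known. The best previous exponents known to us are $2$ and $1$.
\end{abstract}

\section{Introduction}
The maximum mean discrepancy (MMD) \cite{mmd} and the Hilbert--Schmidt independence criterion (HSIC) \cite{hsic} are standard tools for non-parametric two-sample and independence testing. Their power depends heavily on the kernel, so current tests combine several kernels. Zhou et al.\ \cite{dual} observed that a small pool can outperform the collection it was drawn from, and that the best pool need not consist of the best individual kernels. Their method, DUAL, measures diversity by the null covariance of the kernel statistics. It searches for a pool that maximizes the resulting Mahalanobis statistic. We ask how close an efficient procedure can come to the best pool.

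\textbf{Related works.} Kernels can be aggregated by multiple testing \cite{agg}, by a soft maximum \cite{fuse}, by learned non-negative weights \cite{opt}, or by the Mahalanobis distance \cite{cb,dual}. Variable selection for MMD is studied in \cite{wdx}. Maximizing a Mahalanobis objective over subsets is a form of sparse approximation. That problem is hard in general \cite{fkt}, and the guarantees of \cite{dk} for greedy selection degrade with the conditioning of the covariance. Exact maximization of a closely related diversity index is NP-hard \cite{epd}.

Hardness of selection says little about a procedure that may output anything it likes. This distinction is familiar from sparse linear regression with correlated Gaussian features. There, exhaustive search needs $O(s\log p)$ samples for $s$ relevant features among $p$. Strong lower bounds are known for estimators with sparse output \cite{zwj} and for the preconditioned Lasso \cite{precond}. For unrestricted output, the strongest evidence we know of gives about $s^2$ samples, through sparse PCA with a negative spike \cite{bdt,latents}. It requires the covariance to be unknown. For known covariance, the setting of \cite{feature}, we know of no statistical query or low-degree lower bound with an exponent above $1$.

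\textbf{Motivations.} Whitening does two things. It discounts correlated kernels, which is the purpose of a diversity measure. It also allows negative weights, so that nearly identical kernels can cancel each other's noise. We show that the first effect can be optimized efficiently up to a factor of two. The second effect causes all of the larger losses below.

\textbf{Contributions.} Table~\ref{tab} summarizes the results for kernels.
\begin{itemize}
\item With non-negative weights, the approximation threshold for selection is exactly $1/2$, or $\nu/(1+\nu)$ if the algorithm may use $\nu s$ kernels, unless $\mathrm P=\mathrm{NP}$. No eigenvalue condition is needed. The Mahalanobis objective admits no such guarantee (Theorems~\ref{thm:alg} and~\ref{thm:np}).
\item For testing, exhaustive search beats every efficient query test by a polynomial factor in $s$ (Theorems~\ref{thm:test} and~\ref{thm:gap}). The lower bound uses no unproved conjecture. It concerns the query model of Definition~\ref{def:query}, not arbitrary polynomial-time algorithms.
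\item In that model, the same construction raises the lower-bound exponents for sparse linear regression from $2$ to $2/\ln 2\approx2.885$, and from $1$ to $1/\ln2\approx1.443$ for known covariance, up to an arbitrarily small loss (Theorem~\ref{thm:reg}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Competing with the best pool of $s$ out of $c$ kernels, at fixed error levels. The exhaustive bound needs the variance condition of Theorem~\ref{thm:test}. The query bound holds for the dictionaries of Theorem~\ref{thm:gap}.}
\label{tab}
\begin{tabular}{lll}
\toprule
& Non-negative weights & Signed weights\\
\midrule
Fraction of the optimal value & $1/2$; more is NP-hard & $2^{-\mathrm{poly}(c)}$ is NP-hard\\
Signal-to-noise ratio that suffices & $O(\sqrt s\log c)$, efficiently & $O(s\log c)$, exhaustively\\
Ratio at which query tests fail & & $s^{1/\ln2-\varepsilon}$\\
\bottomrule
\end{tabular}
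\end{table}

\section{Preliminaries}
We use the second-order $U$-statistics of \cite{dual}. The observations $w_1,\dots,w_n$, with $n\ge2$, are independent with law $\bW$. The dictionary consists of $c\ge2$ bounded, measurable, positive semidefinite kernels with separable feature spaces. Logarithms are natural.

\textbf{Two-sample Test with MMD.} Here $w=(x,y)\sim\bP\otimes\bQ$, and $H_0$ states that $\bP=\bQ$. For the $j$-th kernel put $\phi_j(w)=\kappa_j(x,\cdot)-\kappa_j(y,\cdot)$.

\textbf{Independence Test with HSIC.} Here $w$ consists of two independent draws $(x_1,y_1),(x_2,y_2)$ from a joint law, and $H_0$ states that $x$ and $y$ are independent. For the $j$-th product kernel put
\[
\phi_j(w)=\tfrac12\big(\kappa^X_j(x_1,\cdot)-\kappa^X_j(x_2,\cdot)\big)\otimes\big(\kappa^Y_j(y_1,\cdot)-\kappa^Y_j(y_2,\cdot)\big).
\]
In both problems the $j$-th statistic is the $U$-statistic with core $h_j(w,w')=\langle\phi_j(w),\phi_j(w')\rangle$. Swapping $x$ with $y$, or $y_1$ with $y_2$, changes the sign of every $\phi_j(w)$ and preserves the law of $w$ under $H_0$.

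\textbf{Value of a Pool.} For independent $w,w'\sim\bW$, let
\[
\mu_j=\E\, h_j(w,w'),\qquad \Sigma_{ab}=\E\, h_a(w,w')h_b(w,w').
\]
Up to the factor $\binom n2$, $\Sigma$ is the covariance of the statistics under the null law generated by random swaps, that is, by the wild bootstrap. For $\lambda\in\R^c$ write $h_\lambda=\sum_j\lambda_jh_j$ and
\[
\theta_\lambda=\lambda^\top\mu,\qquad \sigma_\lambda^2=\lambda^\top\Sigma\lambda,\qquad \zeta_\lambda=\Var\big(\E[h_\lambda(w,w')\mid w]\big).
\]
The values of a pool $S\subseteq[c]$ with signed and with non-negative weights are
\[
F(S)=\sup_{\supp\lambda\subseteq S}(2\theta_\lambda-\sigma_\lambda^2)=\mu_S^\top\Sigma_S^{+}\mu_S,
\qquad
F_+(S)=\sup_{\supp\lambda\subseteq S,\ \lambda\ge0}(2\theta_\lambda-\sigma_\lambda^2),
\]
where $\Sigma_S^+$ is the pseudo-inverse. The first is the population Mahalanobis objective. Optimizing the scale of $\lambda$ shows that each value is the supremum of $\max(\theta_\lambda,0)^2/\sigma_\lambda^2$ over the same weights, with $0/0=0$. We call $n\theta_\lambda/\sigma_\lambda$ the \emph{signal-to-noise ratio} of $\lambda$. The largest values over $|S|\le s$ are denoted $F^*(s)$ and $F_+^*(s)$.

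\section{Motivation}\label{sec:mot}
\textbf{Non-negative weights cannot cancel.} Kernel statistics are never negatively correlated, because $\Sigma_{ab}=\|\E\,\phi_a(w)\otimes\phi_b(w)\|^2\ge0$. Scale the kernels so that $\Sigma_{jj}\ge1$. Every $\lambda\ge0$ with at most $s$ nonzero entries then satisfies
\begin{equation}\label{eq:nocancel}
\|\lambda\|_1^2\le s\|\lambda\|_2^2\le s\,\sigma_\lambda^2 .
\end{equation}
Both of our efficient procedures rest on this inequality.

\textbf{Whitening can reward weak and redundant kernels.} Let $h_1=h_2+\delta h_0$, where $h_0$ and $h_2$ have unit null variance and zero null covariance. Suppose that $h_2$ has mean $0$ and $h_0$ has mean $\theta>0$. As $\delta\to0$, kernels $1$ and $2$ become perfectly correlated and individually worthless. Yet $F(\{1,2\})=\theta^2$ for every $\delta>0$.

\textbf{Cancellation among many kernels can hide the signal.} A cancelling pair can be found by trying all pairs. A harder instance comes from the polarization identity
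\begin{equation}\label{eq:polar}
\sum_{\pi\in\mathfrak S_\ell}v_{\pi(1)}\otimes\cdots\otimes v_{\pi(\ell)}
=2^{-\ell}\sum_{\omega\in\{\pm1\}^\ell}\omega_1\cdots\omega_\ell\Big(\sum_{i=1}^\ell\omega_iv_i\Big)^{\otimes\ell},
\end{equation}
which also underlies Glynn's formula for the permanent \cite{glynn}. For $v_i\in\{\pm1\}^k$, the left side is a combination of $2^\ell$ members of a fixed list of $(2\ell+1)^k$ tensors. A search of polynomial length in this list can guess only $O(k\log\ell)$ of the $k\ell$ hidden bits. We show that such a guess has squared correlation about $e^{-\ell}$ at best with the left side. The sparsity thus grows like $2^\ell$ while the difficulty grows like $e^\ell$, which gives the exponent $1/\ln2$.

\section{Selecting a Pool with Diversity}
In this section $\mu$ and $\Sigma$ are given as rational inputs. They may be population quantities. They may also be the $V$-statistics of a training sample, since these are the same quantities for the empirical law.

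\subsection{Selection with Non-negative Weights}
Suppose that we may return $s'\le c$ kernels. Rescale the kernels by rational factors so that $1\le\Sigma_{jj}\le1+1/c$, and solve the convex program
\begin{equation}\label{eq:qp}
\max_{\lambda\ge0}\ \Phi(\lambda),\qquad
\Phi(\lambda)=2\lambda^\top\mu-\Big(1-\frac1{s'}\Big)\lambda^\top\Sigma\lambda-\frac{1+1/c}{s'}\|\lambda\|_1^2 .
\end{equation}
The first term rewards individual power and the second penalizes redundancy. The third is the price of keeping only $s'$ kernels. We then draw $s'$ kernels with probabilities proportional to $\lambda$, as in Maurey's sampling argument \cite{pisier}, and derandomize the draws.

\begin{theorem}\label{thm:alg}
Let $\Sigma$ be positive semidefinite with non-negative entries and positive diagonal. A deterministic polynomial-time algorithm returns a pool $S$ with $|S|\le s'$ such that, for every $s\le c$,
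\[
F(S)\ \ge\ F_+(S)\ \ge\ \frac{s'}{s+s'}\,F_+^*(s).
\]
\end{theorem}

For $s'=s$ the loss is a factor of $2$ in value. A sample larger by a factor of $\sqrt2$ restores the signal-to-noise ratio.

\subsection{Limits of Selection}
\begin{theorem}\label{thm:np}
Fix $\nu\ge1$, $\varepsilon>0$ and $K\ge1$. Consider two-sample problems with explicitly given, finitely supported $\bP,\bQ$ and weighted linear kernels. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given such a problem and $s$, always returns a pool with $|S|\le\nu s$ and
\begin{enumerate}
\item[(a)] $F(S)\ge\big(\frac{\nu}{1+\nu}+\varepsilon\big)F_+^*(s)$.
\end{enumerate}
The same holds for the requirement
\begin{enumerate}
\item[(b)] $F(S)\ge2^{-c^K}F^*(s)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) shows that the constant in Theorem~\ref{thm:alg} is optimal, even if the returned pool may use signed weights while the benchmark may not. The reduction uses Feige's partition systems \cite{feige}, as does the work \cite{bff} on concave coverage. Here it must also handle arbitrary real weights.
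\end{remark}

\section{Two-sample and Independence Testing against the Best Pool}
A test does not have to name a pool, so Theorem~\ref{thm:np} does not limit its power. We now ask how good the best pool must be before a test can reject. Neither $\mu$ nor $\Sigma$ is known.

\subsection{Testing by Exhaustive Search}
Define
\[
T_s=\sup_{\|\lambda\|_0\le s}\ \frac{\sum_{i<i'}h_\lambda(w_i,w_{i'})}{\big(\sum_{i<i'}h_\lambda(w_i,w_{i'})^2\big)^{1/2}},
\qquad L_s=s\log(5c)+\log(1/\alpha).
\]
Thus $T_s^2$ is the largest Mahalanobis statistic over pools of size $s$, computed with the wild bootstrap covariance. Computing $T_1$ takes $O(cn^2)$ kernel evaluations and arithmetic operations.

\begin{theorem}\label{thm:test}
Let $\alpha,\beta\in(0,1)$ and $1\le s\le c$. The test $\{T_s>2eL_s\}$ has type-I error at most $\alpha$.
\begin{enumerate}
\item[(a)] Its power is at least $1-\beta$ if some $\lambda$ with $\|\lambda\|_0\le s$ and $\theta_\lambda>0$ satisfies
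\[
n\theta_\lambda/\sigma_\lambda\ge40L_s/\beta\qquad\text{and}\qquad n\theta_\lambda^2\ge48\zeta_\lambda/\beta .
\]
The second condition follows from the first when $h_\lambda$ is positive semidefinite.
\item[(b)] The efficient test $\{T_1>2eL_1\}$ has power at least $1-\beta$ if $n\sqrt{F_+^*(s)}\ge40\sqrt s\,L_1/\beta$.
\end{enumerate}
\end{theorem}

\subsection{A Gap for Efficient Query Tests}
We use a model that combines statistical queries \cite{sq} with polynomials of low samplewise degree \cite{bbhls}.

\begin{definition}\label{def:query}
Fix a null law $\bW_0$ and a sample size $n$. A \emph{statistic of order $D$} is a sum of functions, square-integrable under $\bW_0$, each depending on at most $D$ of the $n$ observations. A \emph{$(D,q,\tau)$-query test} is a randomized algorithm that accesses the data only by submitting, adaptively, at most $q$ statistics of order $D$. Under the law $\bW$, a statistic $T$ is answered by some number within
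\[
\tau\max\{\sd_{\bW}(T),\sd_{\bW_0}(T)\}
\]
of $\E_{\bW}T$. Level and power are taken in the worst case over valid answers.
\end{definition}

The test may use unlimited computation between queries. It may query any MMD or HSIC statistic, inside or outside the dictionary, its gradients in the kernel parameters, and the entries of the covariance estimate. All of these have order $2$. A Mahalanobis statistic with a weight matrix computed from earlier answers has order $4$. The model does not cover arbitrary computations on the raw sample.

\begin{theorem}\label{thm:gap}
For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $\ell_0$ such that the following holds for all integers $\ell\ge\ell_0$ and $k\ge\ell^3$. Put
\[
s=4^\ell,\qquad c=(2\ell+1)^{2k}.
\]
For each of the two-sample and independence problems, there are a dictionary of $c$ kernels, a null law $\bW_0$ and a finite family of alternatives with properties (a) and (b). The kernels are Gaussian kernels on one-dimensional projections of $\R^{k^\ell}$. For independence they are multiplied by the linear kernel on a binary label.
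\begin{enumerate}
\item[(a)] Every alternative has $F^*(s)\ge1/16$. The test $\{T_s>2eL_s\}$ has power at least $1-\beta$ against all of them when $n\ge160L_s/\beta$.
\item[(b)] Let $n\le s^{(1-\varepsilon)/\ln2}$, and let
\begin{equation}\label{eq:budget}
D\le\eta k,\qquad q\le e^{\eta\ell k},\qquad \tau\ge e^{-\varepsilon\ell/4}.
\end{equation}
Every $(D,q,\tau)$-query test with level $\alpha$ at $\bW_0$ has power at most $\alpha+e^{-\eta\ell k}$ against some alternative.
\end{enumerate}
\end{theorem}

Take $k=\ell^3$, so that $\log c=s^{o(1)}$. Exhaustive search then needs $s^{1+o(1)}$ observations. Query tests fail with $s^{1.44}$ observations, although the best pool has a signal-to-noise ratio of that order. The budget \eqref{eq:budget} allows $c^{\Omega(\log s/\log\log s)}$ queries, which exceeds every polynomial in $c$. It allows order $\Omega(\log c/\log\log s)$, and answers much more accurate than the sampling error. The data dimension $k^\ell$ is smaller than $c$.

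\begin{remark}
The alternatives hide one direction, as in \cite{dks}, and shrink the variance along it, as in \cite{bdt,latents}. Those tools alone give no gap here. A direction built from $s_0$ features yields a kernel with about $s_0^2$ terms, so a lower bound of $s_0^2$ samples only matches exhaustive search. The new ingredient is the family of directions \eqref{eq:polar}. That the permanent tensor has small overlap with each rank-one tensor is known \cite{cll,derksen}. Lemma~\ref{lem:overlap} proves the bound between two random copies that a query lower bound needs.
\end{remark}

\subsection{Consequence for Sparse Linear Regression}
Consider observations $(X,y)\in\R^p\times\R$ with
\begin{equation}\label{eq:slr}
X\sim\cN(0,C),\qquad y=\lambda^\top X+\cN(0,1),\qquad \|\lambda\|_0\le s,\qquad \lambda^\top C\lambda=1,
\end{equation}
where the noise is independent of $X$ and $C$ may be singular. Under the null law $\bW_0$, the variables $X\sim\cN(0,C_0)$ and $y\sim\cN(0,2)$ are independent.

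\begin{theorem}\label{thm:reg}
Take $\varepsilon,\eta,\ell,k$ as in Theorem~\ref{thm:gap}, and put $s=2^\ell$ and $p=(2\ell+1)^k$. Consider the two cases
\begin{enumerate}
\item[(i)] $n\le s^{2(1-\varepsilon)/\ln2}$, and $C$ may vary between models;
\item[(ii)] $n\le s^{(1-\varepsilon)/\ln2}$, and every model has $C=C_0$.
\end{enumerate}
In each case there are a matrix $C_0$ and a finite family of models \eqref{eq:slr} with the following properties under the budget \eqref{eq:budget}. Every query test with level $\alpha$ at $\bW_0$ has power at most $\alpha+e^{-\eta\ell k}$ against some model. If the algorithm instead outputs a predictor $f:\R^p\to[-1,1]$, then for some model and some valid answers, $|\E[yf(X)]|\le\sqrt{2/n}$ with probability at least $1-2e^{-\eta\ell k}$.
\end{theorem}

For comparison, the sign of the true regression function achieves $\E[yf(X)]=\sqrt{2/\pi}$.

\begin{remark}
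Theorems~\ref{thm:gap} and~\ref{thm:reg} also hold for the standard oracle $\mathrm{VSTAT}(n)$ of \cite{sq}. Our proofs answer each query by its null mean, with error at most $2^{-1/2}$ null standard deviations. Let a $[0,1]$-valued function have null mean $m_0$ and true mean $m$, and put $d=|m-m_0|$. Then
\[
d^2\le\frac{m_0(1-m_0)}{2n}\le\frac{m(1-m)+d}{2n}.
\]
Hence $d\le\max\{1/n,\sqrt{m(1-m)/n}\}$, which is the tolerance of that oracle.
\end{remark}

\section{Conclusions}
With non-negative weights, the trade-off between kernel diversity and individual power can be optimized within a factor of two, and no better unless $\mathrm P=\mathrm{NP}$. Whitening adds the possibility of cancellation. Cancellation makes the best pool inapproximable, and it opens a polynomial gap between exhaustive search and efficient query tests. The same mechanism gives a query lower bound for sparse linear regression above the quadratic one.

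We do not know whether our exponents are optimal. In particular, it is open whether an efficient test can compete with signed pools at any price polynomial in $s$ and $\log c$. It is also open whether the gap can be derived for all polynomial-time algorithms from a standard hardness conjecture.

\appendix
\section{Detailed Proofs of the Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Rescaling the kernels does not change the value of any pool. On $\lambda\ge0$, the function $\Phi$ in \eqref{eq:qp} is a concave quadratic that tends to $-\infty$ as $\|\lambda\|_1\to\infty$. An exact maximizer $\lambda$ can therefore be found in polynomial time \cite{ktk}.

We first bound $\Phi(\lambda)$ from below. Let $\lambda^*$ attain $f=F_+^*(s)$. Its scale is optimal, so $\theta_{\lambda^*}=\sigma_{\lambda^*}^2=f$. By \eqref{eq:nocancel} and $s\le c$, for every $a\ge0$,
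\[
\Phi(a\lambda^*)\ge f\Big(2a-a^2\,\frac{s'-1+(1+1/c)s}{s'}\Big)\ge f\Big(2a-a^2\,\frac{s+s'}{s'}\Big).
\]
Taking $a=s'/(s+s')$ gives $\Phi(\lambda)\ge fs'/(s+s')$. If $\lambda=0$, then $f=0$ and the empty pool suffices.

Otherwise draw $j_1,\dots,j_{s'}$ independently from the distribution $\lambda/\|\lambda\|_1$, and put $\hat\lambda=(\|\lambda\|_1/s')\sum_ie_{j_i}$. Then $\E\hat\lambda=\lambda$ and
\[
\E\,\hat\lambda^\top\Sigma\hat\lambda=\Big(1-\frac1{s'}\Big)\lambda^\top\Sigma\lambda+\frac{\|\lambda\|_1}{s'}\sum_j\lambda_j\Sigma_{jj}.
\]
Hence $\E[2\theta_{\hat\lambda}-\sigma_{\hat\lambda}^2]\ge\Phi(\lambda)$. Each term of this objective involves at most two draws, so its conditional expectation given any initial draws is computable in polynomial time. Fix the draws one at a time without decreasing that expectation, and return $S=\supp\hat\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
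We use the hardness of Label Cover in the following standard form \cite{raz,feige}. An instance is a biregular bipartite graph with a map $\pi_{uv}:[L]\to[R]$ on each edge. A labelling assigns $a(u)\in[L]$ to left vertices and $b(v)\in[R]$ to right vertices. It satisfies the edge $uv$ if $\pi_{uv}(a(u))=b(v)$. For every $\delta_0>0$ there are constants $L,R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies more than a fraction $\delta_0$ of the edges.

\begin{lemma}\label{lem:cover}
Fix $\nu\ge1$ and $\varepsilon>0$. Given subsets of $[N]$ and an integer $s$, it is NP-hard to distinguish the following cases, where $\E$ averages over $[N]$.
\begin{itemize}
\item[\rm(Y)] Some $s$ of the sets partition $[N]$.
\item[\rm(N)] Every real combination $g$ of at most $\nu s$ of their indicators has $\E(1-g)^2\ge\frac1{1+\nu}-\varepsilon$.
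\end{itemize}
\end{lemma}

\begin{proof}
Let $m\ge2$, $M$ and $\delta_0$ be constants chosen below, and let $s$ be the number of left vertices. A \emph{star} is a right vertex $v$ together with an ordered list $u_1,\dots,u_m$ of its neighbours, repetitions allowed. In a uniformly random star, the $u_i$ are independent given $v$, and each is a uniform left vertex. The ground set consists of all pairs of a star and a function $\psi:[R]\to[m]$. It has polynomial size. For each left vertex $u$ and label $a$, define the set $A_{u,a}$ by
\[
1_{A_{u,a}}(v,u_1,\dots,u_m,\psi)=\sum_{i:\,u_i=u}1\{\psi(\pi_{uv}(a))=i\}.
\]
If a labelling satisfies all edges, then $\sum_u1_{A_{u,a(u)}}=\sum_i1\{\psi(b(v))=i\}=1$. This is case (Y).

Now suppose that at most a fraction $\delta_0$ of the edges can be satisfied. Let $g=\sum_u\sum_{a\in S_u}\lambda_{u,a}1_{A_{u,a}}$ with $\sum_u|S_u|\le\nu s$. Call a star \emph{good} if the sets $\pi_{u_iv}(S_{u_i})$, $i\in[m]$, are pairwise disjoint. We claim that
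\begin{equation}\label{eq:bad}
\Pr(\text{the star is not good})\le m\nu/M+m^2M^2\delta_0 .
\end{equation}
By Markov's inequality, some $|S_{u_i}|$ exceeds $M$ with probability at most $m\nu/M$. Let $p_0$ be the probability that $S_{u_1}$ and $S_{u_2}$ both have size at most $M$ and have intersecting projections. Label each $u$ by a random element of $S_u$. Independently, label each $v$ by projecting a random element of the list of a random neighbour. Use an arbitrary label when a list is empty. This labelling satisfies an expected fraction at least $p_0/M^2$ of the edges, so $p_0\le M^2\delta_0$. A union bound over pairs gives \eqref{eq:bad}.

Fix a good star and put $J=\sum_i|S_{u_i}|$. As a function of $\psi$, $g$ equals $\sum_r\Lambda_r1\{\psi(r)=i_r\}$, for some reals $\Lambda_r$, where $r$ ranges over at most $J$ distinct labels. These indicators are independent with mean $1/m$. Thus $g$ has mean $x=\sum_r\Lambda_r/m$, and for $J\ge1$ its variance is
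\[
\frac{m-1}{m^2}\sum_r\Lambda_r^2\ge\frac{(m-1)x^2}{J}.
\]
Minimizing over $x$ gives
\[
\E_\psi(1-g)^2\ge(1-x)^2+\frac{(m-1)x^2}{J}\ge\frac{m-1}{m-1+J}.
\]
The final bound also holds when $J=0$. It is convex in $J$ and at most $1$, and $J$ has mean at most $m\nu$ over all stars. By Jensen's inequality and \eqref{eq:bad},
\[
\E(1-g)^2\ge\frac{m-1}{m-1+m\nu}-\frac{m\nu}M-m^2M^2\delta_0 .
\]
Choosing $m$ large, then $M$ large, then $\delta_0$ small gives case (N).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
The value $F(S)$ is computable in polynomial time. It suffices to show that a pool meeting either requirement separates the cases of Lemma~\ref{lem:cover}.

(a) Apply the lemma with $\varepsilon/2$. To a set $A$ associate the kernel $\kappa_A(x,x')=\sum_{r\in A}x_rx'_r$ on $\R^N$. Let $\bP$ be uniform on $\{e_r\}_{r\in[N]}$, and let $\bQ$ be uniform on $\{\pm e_r\}_{r\in[N]}$. The difference $d=x-y$ has $\E d_r=1/N$ and $\E dd^\top=2I/N$. If $g=\sum_A\lambda_A1_A$, then $h_\lambda=\sum_rg(r)d_rd'_r$. Therefore $\theta_\lambda=\E g/N$ and $\sigma_\lambda^2=4\E g^2/N$, so
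\[
4N\,F(S)=\max_g\frac{(\E g)^2}{\E g^2}=1-\min_g\E(1-g)^2,
\]
where $g$ ranges over the span of the indicators in $S$. In case (Y), $g=1$ has non-negative weights, and $4NF_+^*(s)=1$. In case (N), every pool with $|S|\le\nu s$ has $4NF(S)\le\nu/(1+\nu)+\varepsilon/2$.

(b) Apply the lemma with $2\nu$ in place of $\nu$, so that $\E(1-g)^2\ge1/(2+4\nu)$ in case (N). Add a coordinate $0$ and one further kernel, $\sum_{r\in[N]}x_rx'_r+\delta x_0x'_0$. Let $\bQ$ be uniform on $\{\pm e_0,\dots,\pm e_N\}$. Obtain $\bP$ from $\bQ$ by moving the mass at $-e_0$ to $e_0$. Then $\E d=e_0/(N+1)$ and $\E dd^\top=2I/(N+1)$. A combination with coordinate weights $g$ has
\[
4(N+1)^2\,\frac{\theta_\lambda^2}{\sigma_\lambda^2}=\frac{g(0)^2}{\sum_{r=0}^Ng(r)^2}.
\]
Use the budget $s+1$. In case (Y), subtracting the partition from the new kernel makes this ratio $1$. In case (N), a pool of size at most $\nu(s+1)\le2\nu s$ has a nonzero ratio only if it uses the new kernel. Normalizing that kernel's weight to $1$ shows that the ratio is at most $(2+4\nu)\delta^2$. A rational $\delta>0$ with $(2+4\nu)\delta^2<2^{-c^K}$ needs only polynomially many bits.
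\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\begin{proof}
\textbf{Type-I error.} Under $H_0$, swapping each observation independently with probability $1/2$ preserves the law of the sample. It multiplies $h_\lambda(w_i,w_{i'})$ by $\omega_i\omega_{i'}$, where the $\omega_i$ are independent uniform signs. Condition on the unswapped sample. Then $T_s$ is the supremum of
\[
Z_a=\sum_{i<i'}a_{ii'}\omega_i\omega_{i'}
\]
over unit vectors $a$ in at most $c^s$ subspaces of dimension at most $s$. Each unit sphere has a $1/2$-net of size at most $5^s$, and the supremum over the sphere is at most twice the maximum over the net.

Hypercontractivity gives $\|Z_a\|_L\le L-1$ for $L\ge2$ \cite[Theorem 9.21]{od}. Hence $\Pr(|Z_a|>eL)\le e^{-L}$. Since $L_s\ge\log10>2$, a union bound gives
\[
\Pr(T_s>2eL_s)\le(5c)^se^{-L_s}=\alpha .
\]

\textbf{Part (a).} Drop the subscript $\lambda$. Put $N=\binom n2\ge n^2/4$, and let $U$ be the $U$-statistic with core $h$. Hoeffding's variance formula gives $\Var U\le4\zeta/n+\sigma^2/N$. By Chebyshev's inequality,
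\[
\Pr(U<\theta/2)\le\frac{16\zeta}{n\theta^2}+\frac{16\sigma^2}{n^2\theta^2}\le\frac{2\beta}3 .
\]
By Markov's inequality, $\sum_{i<i'}h(w_i,w_{i'})^2>3N\sigma^2/\beta$ with probability at most $\beta/3$. Outside these two events,
\[
T_s\ge\sqrt{\frac{\beta N}{12}}\,\frac\theta\sigma\ge\sqrt{\frac\beta{48}}\,\frac{n\theta}\sigma\ge\frac{40}{\sqrt{48}}L_s>2eL_s .
\]
If $h=\langle\phi,\phi\rangle$ is positive semidefinite, put $m=\E\phi$ and $C=\E\,\phi\otimes\phi$. Then $\zeta\le\langle m,Cm\rangle\le\|m\|^2\|C\|_{\rm HS}=\theta\sigma$. As $40L_s\ge48$, the first condition implies the second.

\textbf{Part (b).} Discard kernels with $\Sigma_{jj}=0$, and scale the others so that $\Sigma_{jj}=1$. By \eqref{eq:nocancel}, every $s$-sparse $\lambda\ge0$ has $\theta_\lambda\le\sqrt s\,\sigma_\lambda\max_j\mu_j$. Some single kernel therefore has signal-to-noise ratio at least $n\sqrt{F_+^*(s)/s}$. Apply part (a) to that kernel with $s=1$.
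\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:reg}}
We first construct the hidden directions and bound their overlaps. We then turn small overlaps into a query lower bound, and finally define the statistical models. Throughout, $\ell$ is large in terms of $\varepsilon$, $k\ge\ell^3$, and
\[
\gamma=\varepsilon/32,\qquad\eta=\gamma^4/128,\qquad\rho_0=e^{-(1-\varepsilon/4)\ell},\qquad\tau_0=e^{-\varepsilon\ell/4}.
\]

\textbf{The hidden directions.} Let
\[
\cV=\big\{V\in\{\pm1\}^{\ell\times k}:\ \|V\|_{\rm op}^2\le(1+\gamma)k\big\}.
\]
A uniform sign matrix has $\E\|VV^\top/k-I\|_F^2=\ell(\ell-1)/k\le1/\ell$. By Markov's inequality, $\cV$ contains at least half of all sign matrices.

For $V\in\cV$ with rows $v_1,\dots,v_\ell$, let $S_V\in(\R^k)^{\otimes\ell}$ be the left side of \eqref{eq:polar}. To verify that identity, expand the tensor power. A term survives the average over $\omega$ only if every index occurs an odd number of times, hence exactly once.

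Writing $\per$ for the permanent, we have $\langle S_V,S_{V'}\rangle=\ell!\per(VV'^\top)$. Marcus's inequality \cite{marcus} states that $\per G\ge\prod_iG_{ii}$ for positive semidefinite $G$. Thus $\|S_V\|^2\ge\ell!\,k^\ell$, and the unit vectors $u_V=S_V/\|S_V\|$ satisfy
\begin{equation}\label{eq:perm}
|\langle u_V,u_{V'}\rangle|\le|\per(VV'^\top/k)| .
\end{equation}
Put $\mathcal Z=\{-\ell,\dots,\ell\}^k$. By \eqref{eq:polar},
\begin{equation}\label{eq:sparse}
u_V\in\operatorname{span}\{z^{\otimes\ell}:z\in\mathcal Z_V\}\quad\text{for some }\mathcal Z_V\subseteq\mathcal Z\text{ with }|\mathcal Z_V|\le2^\ell .
\end{equation}

\begin{lemma}\label{lem:overlap}
For every $V'\in\cV$, at most a fraction $e^{-8\eta\ell k}$ of the $V\in\cV$ have $|\langle u_V,u_{V'}\rangle|>\rho_0$.
\end{lemma}

\begin{proof}
Put $\Gamma=VV'^\top/k$. Its singular values $\sigma_i$ are at most $1+\gamma$. We first show that
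\begin{equation}\label{eq:det}
\|\Gamma\|_F^2\le\gamma^4\ell\quad\Longrightarrow\quad|\per\Gamma|\le\rho_0 .
\end{equation}
We use the Gaussian representation of the permanent, as in \cite{agos}. By the singular value decomposition, $\Gamma=AB^\top$ for real square matrices with $A^\top A=B^\top B=\operatorname{diag}(\sigma_i)$. Let $g$ be a standard complex Gaussian vector in $\mathbb C^\ell$. Wick's formula gives
\[
\per\Gamma=\E\prod_{i=1}^\ell(Ag)_i\,\overline{(Bg)_i}.
\]
Put $Y=\|Ag\|^2=\|Bg\|^2=\sum_i\sigma_i|g_i|^2$. By the arithmetic--geometric mean inequality, the product has modulus at most $(Y/\ell)^\ell$. The $|g_i|^2$ are independent standard exponential variables. With $a=(1-\gamma)/(1+\gamma)$,
\[
|\per\Gamma|\le\frac{\E Y^\ell}{\ell^\ell}\le\frac{\ell!}{\ell^\ell}\,a^{-\ell}\,\E e^{aY}=\frac{\ell!}{\ell^\ell}\,a^{-\ell}\prod_i(1-a\sigma_i)^{-1}.
\]
Since $a\sigma_i\le1-\gamma$, we have $-\log(1-a\sigma_i)\le\sigma_i/\gamma$. Also $\sum_i\sigma_i\le\sqrt\ell\,\|\Gamma\|_F\le\gamma^2\ell$. The last product is therefore at most $e^{\gamma\ell}$. Finally, $a^{-1}\le e^{3\gamma}$ and $\ell!/\ell^\ell\le e\sqrt\ell\,e^{-\ell}$. Hence
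\[
|\per\Gamma|\le e\sqrt\ell\,e^{-\ell+\varepsilon\ell/8}\le\rho_0,
\]
which proves \eqref{eq:det}.

It remains to bound the probability that $\|\Gamma\|_F^2>\gamma^4\ell$. The eigenvalues $\varrho_j$ of $V'V'^\top$ are at most $2k$ and sum to $\ell k$. Let $v$ be a uniform sign vector, and let $g\sim\cN(0,I_\ell)$ now be real. Using $\cosh x\le e^{x^2/2}$,
\[
\E_v\,e^{\|V'v\|^2/(8k)}=\E_g\E_v\,e^{\langle g,V'v\rangle/(2\sqrt k)}\le\E_g\,e^{\|V'^\top g\|^2/(8k)}=\prod_j\Big(1-\frac{\varrho_j}{4k}\Big)^{-1/2}\le e^{\ell/4}.
\]
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The rows of a uniform sign matrix are independent, and $k^2\|\Gamma\|_F^2=\sum_i\|V'v_i\|^2$. Conditioning on $V\in\cV$ at most doubles a probability. Markov's inequality gives
\[
\Pr\big(\|\Gamma\|_F^2>\gamma^4\ell\ \big|\ V\in\cV\big)\le2e^{\ell^2/4-\gamma^4\ell k/8}\le e^{-\gamma^4\ell k/16}=e^{-8\eta\ell k}.
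\]
Together with \eqref{eq:perm} and \eqref{eq:det}, this proves the lemma.
\end{proof}

\textbf{From overlaps to queries.} The next lemma follows the usual correlation argument \cite{sq,bbhls}. Let $\bW_V$, $V\in\cV$, be laws of one observation with square-integrable likelihood ratios $\mathcal L_V$ with respect to $\bW_0$. Write $\E_V$ and $\E_0$ for the corresponding expectations, and put $\Delta(V,V')=\E_0[\mathcal L_V\mathcal L_{V'}]-1$.

\begin{lemma}\label{lem:query}
Suppose that $n\le e^{2\ell}$, that $|\Delta|\le e^{2\ell}$ always, and that $n|\Delta(V,V')|\le\tau_0^2/4$ whenever $|\langle u_V,u_{V'}\rangle|\le\rho_0$. Then for each statistic $T$ of order $D\le\eta k$, at most a fraction $e^{-2\eta\ell k}$ of the $V\in\cV$ have
\[
|\E_VT-\E_0T|>\tau_0\sd_{\bW_0}(T).
\]
Consequently, under \eqref{eq:budget}, every query test with level $\alpha$ at $\bW_0$ has power at most $\alpha+e^{-\eta\ell k}$ against some $\bW_V$.
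\end{lemma}

\begin{proof}
If $\sd_{\bW_0}(T)=0$, the claim follows from absolute continuity. Otherwise normalize $T$ to have null mean $0$ and null variance $1$. Expand the likelihood ratio of the sample as
\[
\prod_{i=1}^n\mathcal L_V(w_i)=\sum_{I\subseteq[n]}\prod_{i\in I}(\mathcal L_V(w_i)-1).
\]
Terms with different $I$ are orthogonal under $\bW_0$, even for different $V$. Terms with $I=\emptyset$ or $|I|>D$ are orthogonal to $T$. Let $\Lambda_V$ be the sum of the terms with $1\le|I|\le D$. Then
\[
\E_VT=\E_0[T\Lambda_V],\qquad\E_0[\Lambda_V\Lambda_{V'}]=\sum_{d=1}^D\binom nd\Delta(V,V')^d .
\]
The last sum is at most $\tau_0^2/2$ when the overlap is at most $\rho_0$ in absolute value. It is always at most $2e^{4\ell D}\le2e^{4\eta\ell k}$.

Let $B=\{V:\E_VT>\tau_0\}$, and suppose that $B$ is a fraction $p_B>0$ of $\cV$. Let $\bar\Lambda$ be the average of $\Lambda_V$ over $B$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap},
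\[
\tau_0^2\le\E_0[T\bar\Lambda]^2\le\E_0\bar\Lambda^2\le\frac{\tau_0^2}2+\frac{e^{-8\eta\ell k}}{p_B}\cdot2e^{4\eta\ell k}.
\]
Thus $p_B\le4\tau_0^{-2}e^{-4\eta\ell k}$. The same bound holds for $-T$, and $8\tau_0^{-2}e^{-4\eta\ell k}\le e^{-2\eta\ell k}$. This proves the first claim.

For the second, fix the test's random seed and answer each query by its null mean. This produces at most $q$ statistics, none of which depends on $V$. The answers are valid under $\bW_0$. By the first claim, they are also valid under $\bW_V$ for all but a fraction $qe^{-2\eta\ell k}\le e^{-\eta\ell k}$ of the $V$. Under $\bW_V$, answer by the null mean whenever that is valid. Averaged over the seed and over $V$, the rejection probability is at most $\alpha+e^{-\eta\ell k}$.
\end{proof}

\textbf{The models.} A \emph{labelled point} is a pair $(\xi,y)\in(\R^k)^{\otimes\ell}\times\R$. Under the null, $\xi$ is standard Gaussian and independent of $y$. Under $V$, the law of $y$ is unchanged. The component of $\xi$ orthogonal to $u_V$ is still standard Gaussian and is independent of $(t,y)$, where $t=\langle u_V,\xi\rangle$. Put $\delta=e^{-\ell}$. We use three laws for $(t,y)$:
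\begin{itemize}
\item[(A)] $y=\pm1$ is fixed or uniform, and $t\mid y\sim\cN(\delta y,\delta^2)$;
\item[(B)] $t\sim\cN(0,\delta^2)$ and $y=t/\delta+\cN(0,1)$;
\item[(C)] $t\sim\cN(0,1)$ and $y=t+\cN(0,1)$.
\end{itemize}

\begin{lemma}\label{lem:corr}
Let $\Delta_1$ denote $\Delta$ for one labelled point, and put $\rho=\langle u_V,u_{V'}\rangle$. In models (A) and (B), $|\Delta_1|\le5\rho_0^2$ whenever $|\rho|\le\rho_0$. Moreover, $\E_0\mathcal L_V^2\le1/\delta$ in (A), and $\E_0\mathcal L_V^2\le2/\delta$ in (B). In model (C), $|\Delta_1|\le|\rho|$ always.
\end{lemma}

\begin{proof}
The likelihood ratio is $p(t\mid y)/\varphi(t)$, where $\varphi$ is the standard normal density. If $p(\cdot\mid y)$ is the density of $\cN(a,v)$ with $v<2$, then
\[
\int\frac{p(t\mid y)^2}{\varphi(t)}\,dt=\frac{\exp(a^2/(2-v))}{\sqrt{v(2-v)}}.
\]
In (A), $a^2=v=\delta^2$, and this is at most $1/\delta$. In (B), $v=\delta^2/2$ and $a=\delta y/2\sim\cN(0,v)$. Averaging over $y$ gives $(v(2-3v))^{-1/2}\le2/\delta$. In (C), the same formula with $v=1/2$ gives $2$.

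Let $H_j$ be the orthonormal Hermite polynomials, and put $b_j(y)=\E[H_j(t)\mid y]$. Then $\mathcal L_V=\sum_{j\ge0}b_j(y)H_j(\langle u_V,\xi\rangle)$ in $L^2$, with $b_0=1$. Two jointly Gaussian standard normal variables $t,t'$ with correlation $\rho$ satisfy $\E H_i(t)H_j(t')=\rho^j1\{i=j\}$. Hence
\[
\Delta_1=\sum_{j\ge1}\rho^j\,\E\,b_j(y)^2 .
\]
In (A) and (B), $\E b_1(y)^2\le\delta^2$. The inequality $|H_j(t)|\le e^{t^2/4}$ of \cite{indritz} gives $\E b_j(y)^2\le\E e^{t^2/2}\le2$ for all $j$. For $|\rho|\le\rho_0\le1/2$ we obtain $|\Delta_1|\le\delta^2\rho_0+4\rho_0^2\le5\rho_0^2$.

In (C), $t$ and $y/\sqrt2$ are standard normal with correlation $2^{-1/2}$. So $\E b_j(y)^2=2^{-j}$, and $|\Delta_1|\le|\rho|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
An observation $w$ consists of two independent labelled points from model (A). For two-sample testing their labels are fixed at $+1$ and $-1$, which defines $\bP$ and $\bQ$. For independence testing the labels are uniform. In both cases $\bW_0$ satisfies $H_0$.

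For $z,z'\in\mathcal Z$, put $a_{zz'}=z^{\otimes\ell}+z'^{\otimes\ell}$. The dictionary consists of the $c=|\mathcal Z|^2$ kernels
\[
\kappa_{zz'}(\xi,\xi')=\exp\big(-b\,\langle a_{zz'},\xi-\xi'\rangle^2\big),
\]
counted with repetition, where $b>0$ is chosen below. For independence, the label kernel is $yy'$.

(a) Write $A=z^{\otimes\ell}$ and $A'=z'^{\otimes\ell}$. Then
\[
AA'^\top+A'A^\top=a_{zz'}a_{zz'}^\top-\tfrac14a_{zz}a_{zz}^\top-\tfrac14a_{z'z'}a_{z'z'}^\top .
\]
By \eqref{eq:sparse}, there are weights with $u_Vu_V^\top=\sum_{z,z'\in\mathcal Z_V}\lambda_{zz'}a_{zz'}a_{zz'}^\top$. At most $4^\ell=s$ of them are nonzero.

As $b\to0$, the core of $\kappa_{zz'}$ divided by $2b$ converges to the core of the linear kernel $\langle a_{zz'},\xi\rangle\langle a_{zz'},\xi'\rangle$. The convergence holds in $L^2$ by dominated convergence, since $|e^{-bx^2}-1|/b\le x^2$. Thus $h_\lambda/(2b)\to\phi(w)\phi(w')$ in $L^2$, where
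\[
\phi(w)=t_1-t_2\quad\text{(two-sample)},\qquad\phi(w)=\tfrac12(t_1-t_2)(y_1-y_2)\quad\text{(independence)}.
\]
It follows that $\theta_\lambda/\sigma_\lambda\to(\E\phi)^2/\E\phi^2$. In the first case $\phi\sim\cN(2\delta,2\delta^2)$, and the limit is $2/3$. In the second case $\phi$ has that law with probability $1/2$ and is zero otherwise, so the limit is $1/3$.

Since $\cV$ is finite, one choice of $b$ gives $\theta_\lambda/\sigma_\lambda\ge1/4$ for every $V$. Hence $F^*(s)\ge1/16$. Also $\zeta_\lambda\le\sigma_\lambda^2\le16\theta_\lambda^2$ and $160L_s\ge768$. Both conditions of Theorem~\ref{thm:test}(a) therefore hold when $n\ge160L_s/\beta$.

(b) Here $n\le e^{2(1-\varepsilon)\ell}$. The two labelled points are independent, so $1+\Delta$ is the product of their two factors $1+\Delta_1$. By Lemma~\ref{lem:corr} and the Cauchy--Schwarz inequality, $|\Delta|\le\delta^{-2}=e^{2\ell}$. When the overlap is at most $\rho_0$ in absolute value, $|\Delta|\le15\rho_0^2$, and so
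\[
n|\Delta|\le15e^{-3\varepsilon\ell/2}\le\tau_0^2/4 .
\]
Lemma~\ref{lem:query} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Use model (B) for case (i) and model (C) for case (ii). Put
\[
X=\big(\langle z^{\otimes\ell},\xi\rangle\big)_{z\in\mathcal Z}\in\R^p .
\]
This vector is centred Gaussian under the null and under every $V$. By \eqref{eq:sparse}, $t$ is a combination of at most $2^\ell=s$ of its coordinates. Hence \eqref{eq:slr} holds, with regression function $t/\delta$ in (B) and $t$ in (C). In (C), $\xi$ is standard Gaussian under every $V$, so all covariances equal $C_0$. Every statistic of the pairs $(X,y)$ is a statistic of the same order of the pairs $(\xi,y)$.

By Lemma~\ref{lem:corr}, $|\Delta|\le e^{2\ell}$ in both models. Suppose that the overlap is at most $\rho_0$ in absolute value. In case (i), $n\le e^{2(1-\varepsilon)\ell}$, and so $n|\Delta|\le5e^{-3\varepsilon\ell/2}$. In case (ii), $n\le e^{(1-\varepsilon)\ell}$, and so $n|\Delta|\le e^{-3\varepsilon\ell/4}$. Both bounds are at most $\tau_0^2/4$. Lemma~\ref{lem:query} gives the claim about tests.

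For prediction, fix the seed, and let $f$ be the output when every query is answered by its null mean. The statistic $T=\sum_iy_if(X_i)$ has order $1$, null mean $0$ and null standard deviation at most $\sqrt{2n}$. Add it to the list of queries. For all but a fraction $(q+1)e^{-2\eta\ell k}\le2e^{-\eta\ell k}$ of the $V$, the answers are valid under $\bW_V$ and $n|\E_V[yf(X)]|\le\tau_0\sqrt{2n}$. Averaging over the seed yields a single $V$ with the stated property.
\end{proof}

\end{document}
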